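# Learning Green's Matrices from Few Solves: The Maximum Principle Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution operator of a self-adjoint elliptic equation can be learned from polylogarithmically many input–output pairs. The known proofs use locality, uniform ellipticity and the geometry of the domain, and their bounds are exponential in the dimension. It has been unclear how much data efficiency survives without these assumptions, and when the adjoint is needed.

We answer these questions for all linear systems that obey the maximum principle, that is, for Green's matrices of arbitrary finite Markov processes. With $n$ states and condition number $\kappa$, we show that $\varepsilon^{-3}\,\mathrm{polylog}(n\kappa/\varepsilon)$ forward and adjoint solves give relative error $\varepsilon$ for all sources at once. The process may be nonlocal and nonreversible, and no geometry is given. For symmetric systems, forward solves suffice and the result is a $(1\pm\varepsilon)$ spectral approximation.

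Without symmetry and without the adjoint, more than $n/2$ solves are necessary. Even with symmetry, $\Omega(\min(n,\varepsilon^{-2}))$ are necessary.

## 1 Introduction, Overview of Results

The *Green's matrix* of a linear system $Lu=f$ is the matrix $G=L^{-1}$ that sends each source to its solution. In operator learning, $L$ is unknown. One chooses a few sources, observes their solutions, and must then predict the solution for every other source.

We only assume that $L$ obeys the *maximum principle*: its off-diagonal entries are nonpositive, and nonnegative sources have nonnegative solutions. This covers several situations in which $L$ is not sparse:

- Monotone discretizations of integro-differential equations with arbitrary jump kernels, and diffusions on dense weighted graphs.
- Networks that can be driven and observed at only $n$ sensors. The hidden network may be arbitrarily large. It may, for instance, be an upwind discretization of an advection–diffusion equation in any dimension.
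- Markov reward processes, where $L=I-\gamma P$. Here $G$ is the successor matrix, $Gf$ is a value function, and $G^\top f$ is a discounted occupancy measure.

Such matrices have $n^2$ free parameters. To our knowledge, no bound better than the trivial $n$ solves was available for learning them with relative error.

A natural plan is to sample a few transitions out of each state, as in graph sparsification. This meets two obstacles. First, we observe $G$ and not $L$. Second, a matrix–vector product applies the *same* test vector to every row, so samples extracted from different rows are strongly dependent. On the complete graph, essentially all states would report the same few neighbors, and a union of a few stars is a poor spectral approximation.

**Overview of results.**

- Every such Green's matrix can be learned with relative error $\varepsilon$ from $\varepsilon^{-3}\,\mathrm{polylog}(n\kappa/\varepsilon)$ forward and adjoint solves (Theorem 4, Corollary 5). Dimension, contrast, drift and horizon enter only through $\log n$ and $\log\kappa$.
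- Without symmetry the adjoint is indispensable, and a polynomial dependence on $1/\varepsilon$ is unavoidable in every case (Theorem 6). We do not determine whether the optimal exponent is $2$, $3$, or in between.
- Any matrix can be learned from polylogarithmically many products, up to a small fraction of the norm of its entrywise absolute value (Theorem 8). This deals with the dependence between rows.
- An entropy inequality shows that Theorem 8 applies, with the right normalization at every scale, to a generator multiplied by the resolvents of a comparable generator (Theorem 11). A coarse-to-fine recursion assembles these estimates (Section 5).
- As a byproduct, a spectral approximation of a weighted graph can be found from polylogarithmically many products with its adjacency matrix (Corollary 7).

**Some related work on learning solution operators.** The closest results concern self-adjoint, local, uniformly elliptic operators. Schäfer and Owhadi (2021) use $O(\log n\,\log^d(n/\varepsilon))$ solves in dimension $d$, with constants depending on the domain and the ellipticity. Boullé, Halikias and Townsend (2023) use about $\log^5(1/\varepsilon)$ random sources in dimension three. In fixed dimension, these bounds are better than ours as $\varepsilon\to0$. Theorem 6 shows that no such dependence on $\varepsilon$ is possible for our class. Algebraic rates are known for parabolic equations with adjoint access (Boullé et al., 2022) and for pseudo-differential operators (Chen and Sanz-Alonso, 2026).

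Boullé et al. (2024) ask when the adjoint can be dispensed with, and show that it is needed for low-rank recovery; see also Halikias et al. (2026). Our first lower bound places their rank-one example inside the class of Green's matrices. Amsel et al. (2025) learn from any finite family $\mathcal F$ of matrices with $\tilde O(\sqrt{\log|\mathcal F|})$ products, in Frobenius norm.

Several of our tools come from elsewhere. Regularizing by a decreasing multiple of the identity is used for sparsification by Kapralov et al. (2014). Our recursion resembles the factorization of Peng and Spielman (2014). That a forward and a backward Bellman update together damp the error of a successor matrix from both sides was shown by Blier, Tallec and Ollivier (2021, §9.2). Bounds on entrywise absolute values, in the spirit of Theorem 11, are known for electrical flows in a single undirected graph (Schild et al., 2018; Gurel-Gurevich et al., 2026). Other standard tools are credited where they are used.

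## 2 Notation for Generators and Green's Matrices

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the order on symmetric matrices. The symbols $\lesssim$ and $\asymp$ hide absolute constants, for numbers and for this order.

Two absolute values of a matrix appear: the entrywise one, $\mathrm{abs}(A)$, and the modulus $|A|:=(A^\top A)^{1/2}$. For invertible $A$ one has $|A^{-1}|=|A^\top|^{-1}$ and $A|A|^{-1}A^\top=|A^\top|$. We call $A$ *accretive* if $y^\top Ay\ge0$ for all $y$.

**Definition 1 (Generators).** A *generator* is an invertible $n\times n$ matrix $L$ with nonpositive off-diagonal entries, whose inverse $G$ is entrywise nonnegative. Let $\mathcal C$ be the convex cone of matrices with nonpositive off-diagonal entries and nonnegative row and column sums. A generator is *balanced* if it lies in $\mathcal C$.

Generators are also called nonsingular M-matrices. Every invertible element of $\mathcal C$ is a generator. Schur complements of generators are generators, so a principal submatrix of a Green's matrix is again a Green's matrix. This gives the sensor example above.

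**Generators as graphs.** Given $L\in\mathcal C$, add a ground state $o$. Set $w_{uv}=-L_{uv}$ for $u\ne v$, $w_{uo}=(L\mathbf 1)_u$ and $w_{ou}=(L^\top\mathbf 1)_u$. At each state, including $o$, the incoming and outgoing weights have the same total. For $u\neq o$ this total is $L_{uu}$. With the convention $y_o=0$,

$$(Ly)_u=\sum_v w_{uv}(y_u-y_v),\qquad y^\top Ly=\frac12\sum_{u,v}w_{uv}(y_u-y_v)^2. \tag{1}$$

In particular, balanced generators and their inverses are accretive.

**Data model.** A *forward solve* returns $Gf$ for a chosen $f\in\mathbb R^n$, and an *adjoint solve* returns $G^\top f$. The learner may be randomized and adaptive, and computes with real numbers. It knows bounds on $\|L\|$ and $\|G\|$, normalized to $\|L\|\le1$ and $\|G\|\le\kappa$. Given $\varepsilon,\delta\in(0,1/2]$, we set

$$\ell:=\max\Big(\ell_0,\Big\lceil\log_2\frac{n\kappa}{\varepsilon\delta}\Big\rceil\Big),$$

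where $\ell_0$ is a sufficiently large absolute constant.

**Norms.** An error $\varepsilon\|G\|$ in operator norm says nothing about the small singular values of $G$. We use a stronger notion.

**Definition 2 (Relative error).** For invertible $A$, let

$$\mathrm{err}(\hat A,A):=\big\|\,|A^\top|^{-1/2}(\hat A-A)\,|A|^{-1/2}\big\|.$$

Write $\|u\|_L^2:=u^\top|L|u$. Then $\mathrm{err}(\hat G,G)\le\varepsilon$ means exactly that

$$\|\hat Gf-Gf\|_L\le\varepsilon\|Gf\|_L\qquad\text{for every } f.$$

This implies $\|\hat G-G\|\le\varepsilon\|G\|$. For symmetric $L$, the norm $\|\cdot\|_L$ is the energy norm, and the symmetric part of $\hat G$ lies between $(1-\varepsilon)G$ and $(1+\varepsilon)G$.

**Proposition 3 (Relative errors and moduli).** *Let $A$ be invertible and $\nu:=1+\log_2(\|A\|\|A^{-1}\|)$.*

1. *If $A$ is accretive, then $y^\top Ay\le2\nu\,y^\top|A|y$ for all $y$.*
2. *If $e:=\mathrm{err}(\hat A,A)\le1/2$, each singular value of $\hat A$ is within a factor $1\pm e$ of the corresponding one of $A$, and $\mathrm{err}(\hat A^{-1},A^{-1})\le2e$.*
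3. *In that case $\nu^{-1}|A|\lesssim|\hat A|\lesssim\nu|A|$, and likewise for the transposes.*

Proofs are deferred to the appendices.

## 3 The Number of Solves Needed to Learn a Green's Matrix

### 3.1 The Upper Bound

**Theorem 4 (Learning a Green's matrix).** *There is a learner which, for every balanced generator $L$, makes $\varepsilon^{-3}\ell^{O(1)}$ forward and adjoint solves and returns $\hat G$ such that $\mathrm{err}(\hat G,G)\le\varepsilon$ with probability at least $1-\delta$.*

*The same holds if all solves are answered using one fixed matrix $G^\circ$ with $\|G^\circ-G\|\le2^{-6\ell}$. Between solves, the learner only performs elementary matrix computations and solves semidefinite programs of polynomial size.*

Balance is a matter of choosing weights on the states, and suitable weights cost two solves.

**Corollary 5 (Arbitrary generators).** *Let $L$ be any generator, and set $a=G\mathbf 1$ and $b=G^\top\mathbf 1$. With $\varepsilon^{-3}\ell^{O(1)}$ solves one can learn $\mathrm{diag}(a)^{-1}G\,\mathrm{diag}(b)^{-1}$ with relative error $\varepsilon$, with probability at least $1-\delta$.*

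*If $L$ is symmetric, forward solves suffice, and one obtains $\hat G$ with $(1-\varepsilon)G\preceq\hat G\preceq(1+\varepsilon)G$.*

### 3.2 Lower Bounds: The Adjoint and the Accuracy

**Theorem 6 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c$, and consider learners that reach relative error $\varepsilon$ with probability at least $1/2$ on balanced generators of condition number at most $2$.*

1. *A learner using only forward solves needs more than $n/2$ of them.*
2. *Any learner needs at least $c\min(n,\varepsilon^{-2})$ solves, even if $L$ is known to be symmetric.*

Thus, at fixed accuracy and polynomial condition number, the adjoint reduces the number of solves from linear to polylogarithmic.

### 3.3 Products with the Generator Instead of Solves

**Corollary 7 (Spectral approximation from products).** *For a symmetric balanced generator, a matrix $\hat G$ with $(1-\varepsilon)G\preceq\hat G\preceq(1+\varepsilon)G$ can be found from $\varepsilon^{-3}\ell^{O(1)}$ products $y\mapsto Ly$, with probability at least $1-\delta$.*

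Take a connected graph with polynomially bounded weight ratios, and delete one row and column of its Laplacian. One product with the adjacency matrix gives the degrees, after which Laplacian products are available. So polylogarithmically many adjacency products determine all cuts within a factor $1\pm\varepsilon$, for any fixed $\varepsilon$. In this model, polylogarithmic bounds were known for connectivity (Auza and Lee, 2021), and $\tilde O(\sqrt n)$ for the exact edge connectivity of a simple graph (Apers et al., 2022).

## 4 Learning Matrices That Are Bounded Without Cancellation

The following statement involves no generator.

**Theorem 8 (Absolutely bounded matrices).** *Let $B$ be an unknown $n\times n$ matrix with $\|\mathrm{abs}(B)\|\le1$, and let $\eta,\delta\in(0,1/2]$. From $\eta^{-3}\log^{O(1)}(n/\eta\delta)$ products with $B$ and $B^\top$, one can compute $\hat B$ such that $\|\hat B-B\|\le\eta$ with probability at least $1-\delta$.*

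The matrix $B$ need not be close to a low-rank matrix: permutation matrices are allowed. Nor need its rows have any large entries.

To see the idea, suppose that each row and column has $1/m$ nonzero entries, all of size $m$. Keep each column with probability about $km$. Each row then has about $k$ surviving entries, so about $k$ products, up to logarithms, recover *all* the kept columns. Using the same sample in every row is now an advantage, because it produces whole columns.

The transpose gives whole rows in the same way. A regression then reconstructs $B$, as in CUR decompositions (Drineas et al., 2006) and ridge sampling (Cohen et al., 2017). A general matrix is first split into polylogarithmically many pieces of this kind.

## 5 A Coarse-to-Fine Recursion for Green's Matrices

Theorem 8 gives additive errors. To obtain relative errors we work at every time scale. Let

$$T:=2^{2\ell},\qquad\mathcal T:=\{1,2,4,\dots,T\}.$$

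### 5.1 Shifting the Green's Matrix

For a balanced generator $L$ and $t>0$, define

$$P_t:=(I+tL)^{-1},\qquad G_t:=G+tI,\qquad L_t:=G_t^{-1}.$$

Here $P_t$ is the transition matrix of the process run for an exponential time of mean $t$, and $L_t$ is the classical Yosida approximation of $L$. All these matrices commute.

**Proposition 9 (Shifts preserve the maximum principle).** *The matrix $P_t$ is nonnegative, with row and column sums at most $1$. The matrix $L_t=LP_t=(I-P_t)/t$ is a balanced generator. It satisfies $y^\top L_ty\ge t\|L_ty\|^2$ for all $y$, and $\|L_t\|\le1/t$. Moreover,*

$$G_{t/2}=H_tG_tH_t+\tfrac t2H_t,\qquad\text{where } H_t:=I-\tfrac t2L_t=G_{t/2}L_t. \tag{2}$$

At $t=T$, the matrix $G_t$ is close to $TI$, so no data are needed. We then halve $t$ until $t=1$.

### 5.2 The Two-Sided Update

One could pass from $G_t$ to $G_{t/2}$ by subtracting $\frac t2I$, but the relative error might double each time. In (2), the old error is instead smoothed on both sides by $H_t=(I+P_t)/2$. The norms adapted to this update are given by

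$$N_t:=\sum_{s\in\mathcal T,\,s\ge t}s\,(G_tL_s)(G_tL_s)^\top,\qquad N'_t:=\sum_{s\in\mathcal T,\,s\ge t}s\,(G_tL_s)^\top(G_tL_s).$$

They serve only in the analysis. For an estimate $\hat G_t$, put $e_t:=\|N_t^{-1/2}(\hat G_t-G_t)N_t'^{-1/2}\|$.

**Proposition 10 (Errors add up across scales).** *For $t\in\mathcal T$ one has $N_t\asymp|G_t^\top|$ and $N'_t\asymp|G_t|$. Hence $e_t\asymp\mathrm{err}(\hat G_t,G_t)$.*

*Let $t\ge2$ and $\eta\le1$, and let $\hat L$ satisfy*

$$\|(\hat L-L_t)N_t^{1/2}\|\le\eta/\sqrt t,\qquad\|N_t'^{1/2}(\hat L-L_t)\|\le\eta/\sqrt t. \tag{3}$$

*Set $\hat H=I-\frac t2\hat L$ and $\hat G_{t/2}=\hat H\hat G_t\hat H+\frac t2\hat H$. Then $e_{t/2}\le(1+\eta)^2e_t+O(\eta)$.*

### 5.3 Probing a Generator with the Resolvents of Another

Condition (3) asks for much higher accuracy on slowly varying vectors than on others. We generate such vectors with the resolvents of a known reference generator $K$.

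**Theorem 11 (Resolvent probes are absolutely bounded).** *Let $A$ and $K$ be balanced generators with singular values in $[1/(8T),4]$, such that $|A|\preceq\theta|K|$. Let $Q_r:=(I+rK)^{-1}$. Then*

$$|K|^{-1}\lesssim\sum_{r\in\mathcal T}r\,Q_rQ_r^\top, \tag{4}$$

*and for every $r\in\mathcal T$,*

$$\|\mathrm{abs}(AQ_r)\|^2\lesssim\theta\,\ell^3\,\|A\|/r. \tag{5}$$

By (4), the probes cover every direction with the right weight. By (5), the responses to the probes can be learned with Theorem 8.

The graphs of $A$ and $K$ need not share any edge. The proof bounds $\mathrm{abs}(AQ_r)$ by the energies of the *square roots* of the columns of $Q_r$. Energies are quadratic forms, so they can be transferred from $A$ to $K$. For $K$, they are controlled by entropy.

### 5.4 The Algorithm

Let $\tau:=\varepsilon/\ell^5$, and start from $\hat G_T=TI$. For $t=T,T/2,\dots,2$:

1. **Choose a reference.** Let $L'=\hat G_t^{-1}$. Find $K\in\mathcal C$ with $\mathrm{err}(K,L')\le1/2$, and set $Q_r=(I+rK)^{-1}$.
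2. **Simulate the generator.** Define $L^\sharp:=\sum_{i=0}^{8\ell-1}\big(I-L'(G^\circ+tI)\big)^iL'$, where $G^\circ=G$ for exact solves. This matrix is not formed. A product with it or its transpose costs at most $8\ell$ solves.
3. **Probe.** For each $r\in\mathcal T$, apply Theorem 8 to $\ell^{-3}\sqrt{tr}\,L^\sharp Q_r$ and to $\ell^{-3}\sqrt{tr}\,Q_rL^\sharp$, with accuracy $\tau/(2\ell^3)$ and failure probability $\delta/(12\ell^2)$. Undo the scaling, and call the estimates $\hat B_r$ and $\hat B'_r$.
4. **Fit.** Find a matrix $\hat L$ such that, for all $r\in\mathcal T$,
$$\|\hat LQ_r-\hat B_r\|\le\tau/\sqrt{tr},\qquad\|Q_r\hat L-\hat B'_r\|\le\tau/\sqrt{tr}.$$
5. **Update.** Define $\hat G_{t/2}$ as in Proposition 10.

Return $\hat G=\hat G_1-I$. If a step is infeasible, the learner stops and fails.

### 5.5 Discussion: What the Bound Does and Does Not Give

The learner never identifies the transitions of $L$, and needs no coordinates, metric or sparsity pattern. Its only prior knowledge is the sign conditions and the norm bounds.

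On the other hand, the power of $\ell$ is large and the computations are dense, so this is a statement about data rather than a practical method. The sources are chosen adaptively. A small fixed perturbation of $G$ is tolerated, but we do not analyze fresh noise in each solve. The factor $1/\varepsilon$ between Theorems 4 and 6 is lost in a single place, the recovery of individual entries in Step 3 of Appendix A.

## A Proofs for Section 4

A *sampling matrix of rate $p$* is $S=\mathrm{diag}(\xi_u/\sqrt p)$, where the $\xi_u$ are independent Bernoulli variables of mean $p$.

**Lemma 12 (Sampling rows).** *Let $Z$ have at most $n$ columns, and rows of squared norm at most $\rho$. Let $S$ be a sampling matrix of rate $p\ge\min(1,10\rho\lambda/\eta^2)$. With probability at least $1-2ne^{-\lambda}$,*

$$\tfrac12(Z^\top Z+\eta^2I)\preceq Z^\top S^2Z+\eta^2I\preceq\tfrac32(Z^\top Z+\eta^2I).$$

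*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric matrices $X_u$ of size at most $n$, with $\|X_u\|\le R$ and $\|\sum\mathbb EX_u^2\|\le v$, it states that

$$\Pr\Big(\big\|\sum X_u\big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

Assume $p<1$. Let $z_u$ be the rows of $Z$, and $y_u=(Z^\top Z+\eta^2I)^{-1/2}z_u$. Then $\|y_u\|^2\le\rho/\eta^2$ and $\sum y_uy_u^\top\preceq I$. Take $X_u=(\xi_u/p-1)y_uy_u^\top$, $R=v=1/(10\lambda)$ and $x=1/2$. ∎

**Proof of Theorem 8.** Let $\lambda$ be a large constant times $\log(n/\eta\delta)$. We use $\mathrm{poly}(n,\lambda)$ events, each failing with probability at most $2ne^{-\lambda}$ given the past. So we may assume that all of them hold.

*Step 1: bounding row and column sums.* Let $\mathbf B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, so that $\|\mathrm{abs}(\mathbf B)\|\le1$.

Given a vector $y\ge0$, multiply its coordinates by independent standard Cauchy variables and apply $\mathbf B$. Coordinate $u$ of the result is $(\mathrm{abs}(\mathbf B)y)_u$ times a standard Cauchy variable, whose absolute value has median $1$ (Indyk, 2006). Taking $3/2$ times the median absolute value over $O(\lambda)$ repetitions gives a vector $y'$ with

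$$\mathrm{abs}(\mathbf B)y\le y'\le2\,\mathrm{abs}(\mathbf B)y.$$

Set $y_0=\mathbf 1$ and $y_{i+1}=y_i'/4$. Then $\|y_{i+1}\|\le\|y_i\|/2$, so $y_J\le y_0$ for $J=\lceil\log_2\sqrt{2n}\rceil$. The vector $x=\sum_{i<J}y_i$ has entries in $[1,2\sqrt{2n}]$, and

$$\mathrm{abs}(\mathbf B)x\le4(y_1+\dots+y_J)\le4x.$$

Group the rows and the columns of $B$ by the dyadic interval containing their entry of $x$. Consider the block with row weights in $[2^i,2^{i+1})$ and column weights in $[2^j,2^{j+1})$. Its absolute row sums are at most $\alpha:=8\cdot2^{i-j}$, and its absolute column sums at most $\beta:=8\cdot2^{j-i}$. Note that $\alpha\beta=64$.

There are $O(\lambda^2)$ blocks, and products with a block are obtained by padding with zeros. From now on, $B$ denotes one block.

*Step 2: separating entries by size.* Let $\chi(s)=\min(1,\max(0,s-1))$ and

$$h_m(z):=z\,\big(\chi(|z|/m)-\chi(|z|/2m)\big).$$

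This function is $3$-Lipschitz, vanishes unless $m<|z|<4m$, and satisfies $|h_m(z)|\le4\min(|z|,m)$.

Let $m$ run over the powers of two from $1/2$ down to the first one, $m_0$, that is at most $\eta/n$. For $|z|\le1$, the sum $\sum_mh_m(z)=z\chi(|z|/m_0)$ is within $2m_0$ of $z$. Applying $h_m$ entrywise, we get $\|B-\sum_mh_m(B)\|\le2\eta$.

Fix one of these $O(\lambda)$ values of $m$. Put $M=h_m(B)$ and $\bar B_{uv}=\min(|B_{uv}|,m)$. The rows of $M$ have squared norm at most $16m\alpha$, and its columns at most $16m\beta$. We will learn $M$ within $O(\eta)$.

*Step 3: reading sampled columns.* Let $k=C_1\lambda/\eta^2$, with $C_1$ a large constant. Draw a sampling matrix $S=\mathrm{diag}(\xi_v/\sqrt p)$ on the columns, of rate $p=\min(1,km\beta)$. For every row $u$,

$$\sum_v\xi_v\bar B_{uv}\le3p\alpha\le192\,km. \tag{6}$$

The first inequality is trivial if $p=1$. Otherwise the terms lie in $[0,m]$ and their sum has mean at most $p\alpha=64km$, so Chernoff's bound gives failure probability at most $e^{-64k}$.

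Assign the sampled columns independently and uniformly to $\lceil1920k/\eta\rceil$ buckets, and apply $B$ to the indicator vector of each bucket (Cormode and Muthukrishnan, 2005). For a sampled column $v$, coordinate $u$ of the answer for its bucket is $B_{uv}$ plus the entries $B_{uv'}$ of the other columns in that bucket.

By (6) and Markov's inequality, the corresponding $\bar B_{uv'}$ sum to less than $\eta m$ with probability at least $9/10$. In that case each of them equals $|B_{uv'}|$, so the error is below $\eta m$. Medians over $O(\lambda)$ repetitions give estimates with $|\tilde B_{uv}-B_{uv}|\le\eta m$, for all $u$ and all sampled $v$.

Let $F=MS$ and $\tilde F=h_m(\tilde B)S$. If $|B_{uv}|<m/2$, both $h_m(B_{uv})$ and $h_m(\tilde B_{uv})$ vanish. Otherwise they differ by at most $3\eta m\le6\eta\bar B_{uv}$. Thus

$$|\tilde F_{uv}-F_{uv}|\le6\eta\,\xi_v\bar B_{uv}/\sqrt p.$$

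By (6), the absolute row sums of $\tilde F-F$ are at most $18\eta\alpha\sqrt p$. Its absolute column sums are at most $6\eta\beta/\sqrt p$. The operator norm is at most the geometric mean of these two bounds, so

$$\|\tilde F-F\|=O(\eta).$$

Also $|\tilde F_{uv}|\le7\xi_v\bar B_{uv}/\sqrt p$. By (6), the rows of $\tilde F$ therefore have squared norm at most $147m\alpha$.

*Step 4: the sampled columns explain $M$.* Lemma 12, applied to $M^\top$, gives $MM^\top\preceq2(FF^\top+\eta^2I)$. Define

$$\begin{pmatrix}X\\Y\end{pmatrix}:=\begin{pmatrix}F^\top\\\eta I\end{pmatrix}(FF^\top+\eta^2I)^{-1}M.$$

This matrix has norm at most $\sqrt2$, and $M=FX+\eta Y$. Hence $Z:=M-\tilde FX$ has norm $O(\eta)$, and its rows have squared norm $O(m\alpha)$. These constants do not depend on $C_1$.

*Step 5: regression on sampled rows.* Draw a fresh sampling matrix $S'$ on the rows, of rate $\min(1,km\alpha)$. Step 3 applied to $B^\top$ yields $\tilde R$ with $\|\tilde R-S'M\|=O(\eta)$.

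The matrices $Z$ and $\tilde F$ were fixed before $S'$ was drawn. For $C_1$ large, Lemma 12 applies to both, and gives

$$\|S'Z\|=O(\eta),\qquad\tilde F^\top\tilde F\preceq2\tilde F^\top S'^2\tilde F+\eta^2I. \tag{7}$$

The learner chooses $\hat X$ minimizing $\|S'\tilde F\hat X-\tilde R\|$ subject to $\|\hat X\|\le\sqrt2$. The matrix $X$ is feasible, with value $O(\eta)$. So $\|S'\tilde F(\hat X-X)\|=O(\eta)$, and (7) gives $\|\tilde F(\hat X-X)\|=O(\eta)$. Therefore $\|\tilde F\hat X-M\|=O(\eta)$.

Summing over blocks and sizes, the error is $O(\lambda^3\eta)$. The number of products is $O(\lambda^4k/\eta)=O(\lambda^5\eta^{-3})$. Dividing $\eta$ by a polylogarithmic factor ends the proof. ∎

## B Proofs for Section 5

For accretive $A$ and $t\ge0$, expanding $\|(A+tI)y\|^2$ gives

$$|A|^2+t^2I\preceq(A+tI)^\top(A+tI)\preceq2(|A|^2+t^2I). \tag{8}$$

We also use that inversion reverses the order $\preceq$ on positive definite matrices, and that the square root preserves it.

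**Proof of Proposition 9.** The matrix $I+tL$ is strictly diagonally dominant, with nonpositive off-diagonal entries. Its inverse is nonnegative by the Neumann series. From $(I+tL)\mathbf 1\ge\mathbf 1$ we get $P_t\mathbf 1\le\mathbf 1$, and likewise for columns.

Since $G_t=G(I+tL)$, we have $L_t=LP_t=(I-P_t)/t$, which lies in $\mathcal C$. For $x=L_ty$,

$$y^\top L_ty=x^\top(G+tI)x\ge t\|x\|^2.$$

Cauchy–Schwarz then gives $\|x\|\le\|y\|/t$. Finally,

$$H_tG_tH_t+\tfrac t2H_t=(G_{t/2}+\tfrac t2I)H_t=G_tH_t=G_{t/2}.\qquad∎$$

**Proof of Proposition 10.** By (8), $L_sL_s^\top=(G_s^\top G_s)^{-1}\asymp(|G|^2+s^2I)^{-1}$. For $0\le\sigma\le T$,

$$\sum_{s\in\mathcal T,\,s\ge t}\frac s{\sigma^2+s^2}\asymp(\sigma^2+t^2)^{-1/2},$$

because the terms decay geometrically away from $s\approx\max(\sigma,t)$. Apply this to the eigenvalues of $|G|$, and use (8) again:

$$\sum_{s\in\mathcal T,\,s\ge t}s\,L_sL_s^\top\asymp(|G|^2+t^2I)^{-1/2}\asymp|G_t|^{-1}.$$

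Thus $N_t\asymp G_t|G_t|^{-1}G_t^\top=|G_t^\top|$. The same argument for $L^\top$ gives $N'_t\asymp|G_t|$. In particular, $\|N_t^{-1/2}G_tN_t'^{-1/2}\|=O(1)$.

Write $H=H_t$ and $\Delta=\hat H-H=-\frac t2(\hat L-L_t)$. By definition, $N_t\succeq tI$, $N'_t\succeq tI$, and

$$N_{t/2}=HN_tH^\top+\tfrac t2I,\qquad N'_{t/2}=H^\top N'_tH+\tfrac t2I.$$

Together with (3), these give

$$\|N_{t/2}^{-1/2}HN_t^{1/2}\|\le1,\qquad\|N_{t/2}^{-1/2}\Delta N_t^{1/2}\|\le\eta,\qquad\|\Delta\|\le\eta.$$

The first two bounds also hold for $N_t'^{1/2}HN_{t/2}'^{-1/2}$ and $N_t'^{1/2}\Delta N_{t/2}'^{-1/2}$, respectively. By (2),

$$\hat G_{t/2}-G_{t/2}=\hat H(\hat G_t-G_t)\hat H+(\Delta G_tH+HG_t\Delta+\Delta G_t\Delta)+\tfrac t2\Delta.$$

Multiply by $N_{t/2}^{-1/2}$ on the left and $N_{t/2}'^{-1/2}$ on the right. The three terms then have norms at most $(1+\eta)^2e_t$, $O(\eta)$ and $\eta$. ∎

Theorem 11 rests on two lemmas. For $\phi\in[0,1]^n$, define entrywise

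$$q(\phi):=\sqrt{\phi+1/n}-\sqrt{1/n}.$$

The first lemma is a form of the classical comparison between entropy dissipation and energy (Diaconis and Saloff-Coste, 1996).

**Lemma 13 (Energy of a square root).** *For $A\in\mathcal C$ and $\phi\in[0,1]^n$,*

$$q(\phi)^\top A\,q(\phi)\le\tfrac12\log(n+1)\,\|A\phi\|_1.$$

*Proof.* Use the weights $w$ of $A$ from (1), with $\phi_o=0$. Let $\psi=\phi+1/n$ and $g=\log(n\psi)$. Then $g_o=0$ and $0\le g\le\log(n+1)$.

Since incoming and outgoing weights agree, $\sum_{u,v}w_{uv}(z_u-z_v)=0$ for every function $z$ on the states and the ground. Use this first with $z=g\psi$, then with $z=\psi$:

$$g^\top A\phi=\sum_{u,v}w_{uv}\,g_u(\psi_u-\psi_v)=\sum_{u,v}w_{uv}\Big(\psi_v\log\frac{\psi_v}{\psi_u}-\psi_v+\psi_u\Big).$$

Because $\log(x/y)\ge2(1-\sqrt{y/x})$, each bracket is at least $(\sqrt{\psi_u}-\sqrt{\psi_v})^2$. By (1), the sum is at least $2\,q(\phi)^\top Aq(\phi)$. The left side is at most $\log(n+1)\|A\phi\|_1$. ∎

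**Lemma 14 (From energies to absolute values).** *Let $A\in\mathcal C$. Let $Q$ be a nonnegative $n\times n$ matrix with row sums at most $1$ and columns $\phi_1,\dots,\phi_n$. Then*

$$\|\mathrm{abs}(AQ)\|^2\le16\,\|A\|\,\max_j\ q(\phi_j)^\top A\,q(\phi_j).$$

*Proof.* Write $q_j=q(\phi_j)$ and $\psi_j=\phi_j+1/n$. At every state $u$, including the ground, $\sum_j\psi_j(u)\le2$. For $x\ge0$, (1) gives

$$(\mathrm{abs}(AQ)x)_u\le\sum_{v,j}w_{uv}\,x_j\,|q_j(u)-q_j(v)|\,\Big(\sqrt{\psi_j(u)}+\sqrt{\psi_j(v)}\Big).$$

Moreover,

$$\sum_{v,j}w_{uv}\Big(\sqrt{\psi_j(u)}+\sqrt{\psi_j(v)}\Big)^2\le8A_{uu}\le8\|A\|.$$

By Cauchy–Schwarz,

$$(\mathrm{abs}(AQ)x)_u^2\le8\|A\|\sum_jx_j^2\sum_vw_{uv}\big(q_j(u)-q_j(v)\big)^2.$$

Sum over $u$ and apply (1). The norm of a nonnegative matrix is attained on nonnegative vectors, so this suffices. ∎

**Proof of Theorem 11.** The eigenvalues $\sigma$ of $|K|^{-1}$ lie in $[1/4,8T]$. Each is within a factor $8$ of an element of $\mathcal T$, so

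$$\sum_{s\in\mathcal T}\frac s{\sigma^2+s^2}\gtrsim\frac1\sigma. \tag{9}$$

By (8), $Q_rQ_r^\top\asymp(I+r^2|K|^2)^{-1}$. Multiplying (9) by $\sigma^2$ therefore gives (4).

Next let $K_s=(K^{-1}+sI)^{-1}$. By (8) applied to $K^{-\top}$, we have $K_s^\top K_s\asymp(|K|^{-2}+s^2I)^{-1}$. So (9) and Proposition 9 give, for every $y$,

$$y^\top|K|y\lesssim\sum_{s\in\mathcal T}s\|K_sy\|^2\le\sum_{s\in\mathcal T}y^\top K_sy. \tag{10}$$

Let $\phi$ be a column of $Q_r$, and $q=q(\phi)$. We have $K_sQ_r=Q_s(I-Q_r)/r$, and both resolvents have column sums at most $1$. Hence $\|K_s\phi\|_1\le2/r$ for every $s$. Since $K_s\in\mathcal C$, Lemma 13 gives $q^\top K_sq\lesssim\ell/r$.

Combining Proposition 3(1), the hypothesis $|A|\preceq\theta|K|$, and (10),

$$q^\top Aq\lesssim\ell\,q^\top|A|q\le\theta\ell\,q^\top|K|q\lesssim\theta\ell^3/r.$$

Lemma 14 now gives (5). ∎

## C Proofs for Section 3

### C.1 Upper Bounds

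**Proof of Theorem 4.** Let $\eta=\varepsilon/\ell^3$, so that $\tau=\eta/\ell^2$. Throughout, constants are absorbed by taking $\ell_0$ large.

We show by downward induction on $t$ that each step is feasible and that (3) holds, provided the calls to Theorem 8 succeed. Initially $e_T=\|G\|/T\le\eta$. If (3) held at all earlier scales, of which there are at most $2\ell$, then Proposition 10 gives

$$\mathrm{err}(\hat G_t,G_t)\lesssim e_t\lesssim\ell\eta(1+\eta)^{4\ell}\lesssim\varepsilon/\ell^2. \tag{11}$$

*The reference exists.* The singular values of $L_t$ lie in $[1/(2T),1]$. By (11) and Proposition 3(2), $\mathrm{err}(L',L_t)\lesssim\ell^{-2}$. By Proposition 3(3), $\mathrm{err}(L_t,L')\lesssim\ell^{-1}$. So $L_t\in\mathcal C$ is feasible in step 1.

For any feasible $K$, apply Proposition 3 twice. It shows that the singular values of $K$ lie in $[1/(8T),4]$, and that

$$\ell^{-2}|L_t|\lesssim|K|\lesssim\ell^2|L_t|,\qquad\ell^{-2}|L_t^\top|\lesssim|K^\top|\lesssim\ell^2|L_t^\top|. \tag{12}$$

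*The simulation is accurate.* Let $G^\circ_t=G^\circ+tI$ and $R=I-L'G^\circ_t$. Take a singular value decomposition $G_t=X\Sigma Y^\top$, where $I\preceq\Sigma\preceq2TI$. Then

$$L'=Y\Sigma^{-1/2}(I+E_1)\Sigma^{-1/2}X^\top,\qquad G^\circ_t=X\Sigma^{1/2}(I+E_2)\Sigma^{1/2}Y^\top,$$

with $\|E_1\|\le1/4$ and $\|E_2\|\le T^{-3}$. So $R=Y\Sigma^{-1/2}E_3\Sigma^{1/2}Y^\top$ with $\|E_3\|\le1/2$, and $\|R^{8\ell}\|\le\sqrt{2T}\,T^{-4}$.

Now $L^\sharp=(I-R^{8\ell})(G^\circ_t)^{-1}$ and $\|(G^\circ_t)^{-1}-L_t\|\le2T^{-3}$. Therefore

$$\|L^\sharp-L_t\|\le T^{-2}\le\frac{\tau}{2\sqrt n\,T}. \tag{13}$$

*The probes can be learned.* Apply Theorem 11 with $A=L_t$ and $\theta=O(\ell^2)$. It gives $\|\mathrm{abs}(L_tQ_r)\|\lesssim\ell^{5/2}/\sqrt{tr}$. We also have $\|Q_r\|\le1$, $\sqrt{tr}\le T$, and $\|\mathrm{abs}(E)\|\le\sqrt n\|E\|$ for every matrix $E$. With (13), this yields

$$\|\mathrm{abs}(L^\sharp Q_r)\|\le\ell^3/\sqrt{tr}.$$

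The same argument for $L_t^\top$ and $K^\top$ bounds $\mathrm{abs}(Q_rL^\sharp)$.

Given the past, these are fixed matrices whose products we compute exactly, so Theorem 8 applies. Together with (13), its guarantee shows that $L_t$ is feasible in step 4.

*The fit satisfies (3).* Let $D=\hat L-L_t$. Since both matrices are feasible, $\|DQ_r\|\le2\tau/\sqrt{tr}$. By Proposition 10, (12) and (4),

$$N_t\lesssim|G_t^\top|=|L_t|^{-1}\lesssim\ell^2|K|^{-1}\lesssim\ell^2\sum_{r\in\mathcal T}r\,Q_rQ_r^\top.$$

Hence $\|DN_tD^\top\|\lesssim\ell^3\tau^2/t=\eta^2/(\ell t)$, which gives the first half of (3). The second half follows by transposition. This completes the induction.

*Conclusion.* We have $\hat G-G=\hat G_1-G_1$. Since $|G|\succeq I$, (8) gives $|G_1|\asymp|G|$, and likewise for the transposes. So (11) at $t=1$ gives $\mathrm{err}(\hat G,G)\le\varepsilon$.

There are at most $12\ell^2$ calls to Theorem 8, so the failure probability is at most $\delta$. Each call uses $\varepsilon^{-3}\ell^{O(1)}$ products, and each product uses at most $8\ell$ solves. ∎

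**Proof of Corollary 5.** From $(LG)_{uu}=1$ and the sign conditions, $L_{uu}G_{uu}\ge1$. So the entries of $a$ and $b$ lie in $[1,\sqrt n\kappa]$.

The matrix $\mathrm{diag}(b)L\,\mathrm{diag}(a)$ has row sums $b$ and column sums $a$, so it is balanced. After division by $n\kappa^2$, it has norm at most $1$, and its inverse has norm at most $n\kappa^3$. Each solve with it costs one solve with $L$. Apply Theorem 4.

If $L$ is symmetric, then $a=b$ and the two kinds of solves coincide. The rescaled matrix is symmetric, accretive and invertible, hence positive definite. Symmetrize the output and undo the scaling, which preserves $\preceq$. ∎

**Proof of Corollary 7.** Let $\mu$ run through $1,1/2,1/4,\dots$ until $\mu\le1/\kappa$, and finally take $\mu=0$. We maintain a symmetric positive definite matrix $M$ such that the spectrum of $M(L+\mu I)$ lies in $[1/2,3/2]$. Initially $M=\frac23I$.

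For the next value $\mu'$, the spectrum of $M(L+\mu'I)$ lies in $[1/4,3/2]$. So the fixed symmetric matrix $\sum_{i<k}(I-M(L+\mu'I))^iM$ is within $O(\kappa^{3/2})(3/4)^k$ of $(L+\mu'I)^{-1}$. Applying it costs at most $k$ products with $L$.

For $k=O(\ell)$, twice this matrix can serve as $G^\circ$ in Theorem 4, for the balanced generator $(L+\mu'I)/2$. Symmetrizing and rescaling the output gives the next $M$. There are $O(\ell)$ stages, among which we divide the failure probability. ∎

### C.2 Lower Bounds

**Lemma 15 (Linear measurements of a cube).** *Let $z$ be uniform on $[-1,1]^D$. After at most $D/2$ adaptively chosen linear measurements, any estimate $\hat z$ satisfies $\Pr(\|\hat z-z\|\le\sqrt D/30)\le1/3$.*

*Proof.* Fix the internal randomness of the estimator, and extend it arbitrarily to all $z\in\mathbb R^D$. We may assume that it makes exactly $\lfloor D/2\rfloor$ orthonormal measurements. Let $d=\lceil D/2\rceil$.

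Suppose first that $z$ is standard Gaussian. By induction on the measurements, its projection on the $d$ unmeasured directions is standard Gaussian given the answers. A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. So the success probability is at most $(2e/900)^{d/2}$.

On the cube, the uniform density is at most $(\pi e/2)^{D/2}$ times the Gaussian density. Under the uniform law, the success probability is therefore at most $(\sqrt{2e}\,\pi e/60)^d\le1/3$. ∎

**Proof of Theorem 6.** For $Z\in[-1,1]^{m\times m}$, let

$$G_Z:=I+W,\qquad W:=\frac{2\cdot\mathbf 1\mathbf 1^\top+Z}{12m}.$$

The entries of $W$ lie in $[\frac1{12m},\frac1{4m}]$, and those of $W^k$ are at most $4^{-k}/m$. In $G_Z^{-1}=\sum_k(-W)^k$, each off-diagonal entry is thus at most

$$-\frac1{12m}+\sum_{k\ge2}\frac{4^{-k}}m=0,$$

and all row and column sums are at least $2/3$. So $G_Z^{-1}$ is a balanced generator. The singular values of $G_Z$ lie in $[3/4,5/4]$. If $m<n$, we pad $G_Z$ with an identity block.

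We use two subfamilies. If the learner succeeds, the member $G_{\hat Z}$ of the subfamily closest to its output in operator norm is within $5\varepsilon/2$ of $G_Z$. Hence

$$\|\hat Z-Z\|\le30\varepsilon m. \tag{14}$$

For the first claim, take $m=n$ and $Z=\mathbf 1z^\top$, with $z$ uniform on $[-1,1]^n$. A forward solve reveals only the linear measurement $z^\top f$. By (14), success gives $\|\hat z-z\|\le30\varepsilon\sqrt n$. For $\varepsilon\le1/900$, Lemma 15 rules out learners with at most $n/2$ solves.

For the second claim, take $Z$ symmetric. Let $z$ be its $D=m(m+1)/2$ entries on and above the diagonal, drawn uniformly. A solve reveals at most $m$ linear measurements of $z$. By (14), success gives $\|\hat z-z\|\le30\varepsilon m^{3/2}$.

For $m=\min(n,\lfloor\varepsilon^{-2}/(2\cdot10^6)\rfloor)$, this is at most $\sqrt D/30$. Since $m/4$ solves reveal at most $D/2$ measurements, Lemma 15 shows that more than $m/4$ are needed. ∎

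## D Background on Relative Perturbations

**Proof of Proposition 3.**

(1) Split the spectrum of $|A|$ into at most $\nu$ intervals $[\sigma,2\sigma)$, and decompose $y=\sum_iy_i$ accordingly. For each part,

$$y_i^\top Ay_i\le\|y_i\|\|Ay_i\|\le2\,y_i^\top|A|y_i.$$

Since $A$ is accretive, $y\mapsto(y^\top Ay)^{1/2}$ is a seminorm. Therefore $y^\top Ay\le\nu\sum_iy_i^\top Ay_i\le2\nu\,y^\top|A|y$.

(2) Multiplying on both sides by orthogonal matrices, we may assume that $A=\Sigma$ is diagonal and positive. Then $\hat A=\Sigma^{1/2}(I+E)\Sigma^{1/2}$ with $\|E\|=e$. The claim on inverses follows from $\|(I+E)^{-1}-I\|\le2e$.

For singular values, we use the argument of Veselić and Slapničar (1993). We have

$$\begin{pmatrix}-e\Sigma&\Sigma\\\Sigma&-e\Sigma\end{pmatrix}\preceq\begin{pmatrix}0&\hat A\\\hat A^\top&0\end{pmatrix}\preceq\begin{pmatrix}e\Sigma&\Sigma\\\Sigma&e\Sigma\end{pmatrix}.$$

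The $n$ largest eigenvalues of these three matrices are the singular values of $(1-e)A$, $\hat A$ and $(1+e)A$. Eigenvalues are monotone for $\preceq$, which gives the claim.

(3) Keep the same coordinates. For every $y$,

$$y^\top\hat Ay\ge\tfrac12\,y^\top\Sigma y,\qquad y^\top\hat A^{-1}y\ge\tfrac29\,y^\top\Sigma^{-1}y.$$

The second bound holds because, for $x=(I+E)z$, one has $x^\top(I+E)^{-1}x\ge\frac12\|z\|^2\ge\frac29\|x\|^2$.

So $\hat A$ and $\hat A^{-\top}$ are accretive. By (2), their condition numbers are at most three times that of $A$. Part (1) applied to $\hat A$ gives $\Sigma\lesssim\nu|\hat A|$. Applied to $\hat A^{-\top}$, it gives $\Sigma^{-1}\lesssim\nu|\hat A|^{-1}$. The same argument applies to the transposes. ∎
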